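# A two-sided convergence law for block conjugate gradients with a random start

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the error of the breakdown-free block conjugate gradient method, up to a polynomial factor, in exact arithmetic with a Gaussian start. For block size $s$, list the eigenvalues with multiplicities capped at $s$ and keep every $s$th one. Except possibly in the last two iterates, the relative error of every combination of the $s$ systems matches the worst-case error of ordinary conjugate gradients on this thinned spectrum. The factor is polynomial in the dimension, the condition number, a scale parameter of the start, the reciprocal failure probability, and the reciprocal of the smallest relative width of $s+1$ consecutive listed eigenvalues. Its degree depends on neither the block size nor the iteration. The same kind of factor therefore bounds the condition number of the residual block. We also prove an upper bound that involves no eigenvalue gaps. For simple spectra, the block error at step $k$ is, within a factor that depends on the smallest gap, the $s$th root of the worst-case single-vector error at step $ks$.

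**Keywords** Block conjugate gradient method · Near-breakdown · Superlinear convergence · Matrix polynomial · Random initial guess

**Mathematics Subject Classification** 65F10 · 60B20 · 41A10

## 1 Introduction

Let $A$ be an $n\times n$ symmetric positive definite (SPD) matrix. The convergence of the conjugate gradient (CG) method for

$$Ax=b$$

is described by polynomial approximation. For a finite set $S$ of nonzero numbers, put

$$e_k(S)=\min_{\deg\varphi\le k,\ \varphi(0)=1}\ \max_{t\in S}|\varphi(t)|.$$

If $\Lambda$ is the spectrum of $A$, the relative $A$-norm error after $k$ steps is at most $e_k(\Lambda)$, and for each $k$ some right-hand side attains this value [6].

The block conjugate gradient (BCG) method of O'Leary [10] solves

$$AX=B$$

for $s$ right-hand sides together, and its theory is much less complete. It terminates within $\lceil n/s\rceil$ steps if no rank is lost. It also obeys a Chebyshev bound in which the smallest eigenvalue is replaced by the $s$th smallest.

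Ji and Li [7] introduced a breakdown-free form (BFBCG), which continues when the residual columns become dependent, and revisited both statements in that setting. They also illustrated the damage caused by nearly dependent columns. Two questions remain behind their analysis. How fast does the block method actually converge? And how close to dependence do the residuals of a typical run come?

In this paper we answer both questions up to polynomial factors, in exact arithmetic and for a Gaussian start. This covers arbitrary right-hand sides with a Gaussian initial guess. List the eigenvalues as $\lambda_1\le\dots\le\lambda_\nu$, with multiplicities capped at $s$, and let $E_k$ be the error block. With probability at least $1-\delta$,

$$\frac{\|E_kv\|_A}{\|E_0v\|_A}\approx e_k(\{\lambda_s,\lambda_{2s},\lambda_{3s},\dots\})\qquad\text{for all }v\ne0\text{ and }k<\lfloor\nu/s\rfloor. \tag{1.1}$$

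The two sides differ by a factor of at most $(n\beta/(\gamma\delta))^c$. Here $\beta$ measures the start against its random part, $\gamma$ is the smallest of $\lambda_1/\lambda_\nu$ and the widths $(\lambda_{i+s}-\lambda_i)/\lambda_\nu$, and $c$ is an absolute constant.

Both classical statements are visible in (1.1), since the thinned spectrum has at most $n/s$ points and begins at $\lambda_s$. The law also describes the superlinear phase between them, from above and from below. Its right side does not depend on $v$, so the residual block stays polynomially well conditioned in these steps.

For a simple spectrum we obtain a second form,

$$\frac{\|E_kv\|_A}{\|E_0v\|_A}\approx e_{ks}(\Lambda)^{1/s}, \tag{1.2}$$

in which the factor depends on the smallest eigenvalue gap. Roughly, $s$ systems solved to $d$ digits cost as many matrix–vector products as one worst-case system solved to $sd$ digits.

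Section 2 sets up the problem. Section 3 proves the main tool, a conditioning theorem for random interpolating matrix polynomials. The convergence theorems follow in Sect. 4, and near-breakdown is treated in Sect. 5. Section 6 discusses earlier work, and Sect. 7 concludes.

## 2 Block conjugate gradient with a random start

Let $n\ge2$ and $1\le s\le n$, and let $M$ be an SPD preconditioner. Unmarked norms are Euclidean or spectral, and $\operatorname{cond}$ is the ratio of the extreme singular values. With $R_k=B-AX_k$ and $W_0=MR_0$, BFBCG computes

$$\begin{aligned}
P_k&=\operatorname{orth}(W_k),\\
X_{k+1}&=X_k+P_k(P_k^TAP_k)^{-1}P_k^TR_k,\\
W_{k+1}&=\big(I-P_k(P_k^TAP_k)^{-1}P_k^TA\big)MR_{k+1},
\end{aligned}$$

where $\operatorname{orth}$ returns an orthonormal basis of the range. Arithmetic and rank decisions are exact throughout. Write $X^*=A^{-1}B$, $E_k=X_k-X^*$ and $F(X_k)=\operatorname{trace}(E_k^TAE_k)$.

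We call the start *Gaussian* if $E_0=\bar E+CZ$, where $\bar E$ is fixed, $C$ is fixed and nonsingular, and $Z\in\mathbb R^{n\times s}$ has independent standard normal entries. Put

$$\sigma=\sigma_{\min}(A^{1/2}C),\qquad \beta=\sigma^{-1}\big(\mathbb E F(X_0)\big)^{1/2}.$$

Two standard cases satisfy $\beta^2\le2ns\operatorname{cond}(A)$:

- $B=Z$ and $X_0=0$.
- $B$ is arbitrary, possibly rank deficient, and $X_0=\theta Z$ with $\theta>0$ and $\theta\ge\max_{i,j}|X^*_{ij}|$.

List each eigenvalue of $MA$ as often as its multiplicity, but at most $s$ times, as

$$\lambda_1\le\dots\le\lambda_\nu .$$

Denote any surplus copies by $\lambda_{\nu+1},\dots,\lambda_n$. Define

$$N=\lfloor\nu/s\rfloor,\qquad D=\{\lambda_s,\lambda_{2s},\dots,\lambda_{Ns}\},\qquad \kappa=\lambda_\nu/\lambda_1,$$

$$\gamma=\frac1{\lambda_\nu}\min\Big\{\lambda_1,\ \min_{i\le\nu-s}(\lambda_{i+s}-\lambda_i)\Big\}.$$

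Then $N\ge1$ and $\gamma>0$ for all SPD $A$ and $M$.

Write $A^{1/2}MA^{1/2}=V\operatorname{diag}(\lambda_i)V^T$ with $V$ orthogonal. Let $G=\sigma^{-1}V^TA^{1/2}E_0$ have rows $g_i^T$. With $p$ ranging over polynomials with values in $\mathbb C^s$, define

$$\rho_k(v)=\min_{\deg p\le k,\ p(0)=v}\Big(\sum_{i=1}^n|g_i^Tp(\lambda_i)|^2\Big)^{1/2}. \tag{2.1}$$

**Proposition 2.1** *For every $v\in\mathbb R^s$, we have $\|E_kv\|_A=\sigma\rho_k(v)$.*

*Proof* Let $\mathcal K_k$ be the span of the columns of $(MA)^jE_0$ for $1\le j\le k$. By [7, Sect. 3], the columns of $X_k-X_0$ lie in $\mathcal K_k$, and those of $R_k$ are orthogonal to it. Hence $E_kv$ has the least $A$-norm among the vectors $\sum_{j=0}^k(MA)^jE_0c_j$ with $c_0=v$.

Multiply by $V^TA^{1/2}$ and put $p(z)=\sum_jc_jz^j$. Complex coefficients give no advantage for real data, because one may take real parts. □

The proofs use only the following consequences of randomness.

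**Proposition 2.2** *The matrix $G$ has a density, and $\mathbb E\|G\|_F^2=\beta^2\ge1$. If $u\in\mathbb C^s$ depends only on the rows other than $g_i$, then*

$$\Pr\big(|g_i^Tu|<\tau\|u\|\big)\le2\tau\qquad(\tau>0). \tag{2.2}$$

*Proof* The columns of $G$ are independent Gaussian vectors with a common covariance $\Sigma\succeq I$. This gives the first two claims.

Given the other rows, the entries of $g_i$ are independent Gaussians of variance $1/(\Sigma^{-1})_{ii}\ge1$. One of $\operatorname{Re}u$ and $\operatorname{Im}u$ has norm at least $\|u\|/\sqrt2$. The bound on the Gaussian density therefore gives a probability of at most $2\sqrt2\,\tau/\sqrt{2\pi}\le2\tau$. □

Inequality (2.2) also holds for independent circular complex Gaussian columns with a common covariance $\Sigma\succeq I$. In that case the probability is at most $\min(1,\tau^2)$.

## 3 Random block interpolation

In this section the nodes $\lambda_i$ may be any nonzero complex numbers, with the same convention on multiplicities. The matrix $G$ is real or complex and has the properties in Proposition 2.2. Index sets are nonrandom subsets of $\{1,\dots,\nu\}$.

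We say that a vector or matrix polynomial $p$ *vanishes on* an index set $\mathcal I$ if $g_i^Tp(\lambda_i)=0$ for all $i\in\mathcal I$.

**Lemma 3.1** *The following statements hold almost surely.*

1. *If $|\mathcal I|\le ks$, the map $p\mapsto(g_i^Tp(\lambda_i))_{i\in\mathcal I}$ is onto, where $p$ ranges over vector polynomials of degree less than $k$. In particular, any $s$ of $g_1,\dots,g_\nu$ are linearly independent.*
2. *If $|\mathcal I|=ks$, exactly one monic $s\times s$ matrix polynomial $Q_{\mathcal I}$ of degree $k$ vanishes on $\mathcal I$. Every vector polynomial of degree at most $k$ that vanishes on $\mathcal I$ has the form $Q_{\mathcal I}(z)c$, and*
$$\det Q_{\mathcal I}(z)=\prod_{i\in\mathcal I}(z-\lambda_i).$$

*Proof* Order $\mathcal I$ so that equal nodes are adjacent, and replace the $g_i$ by the $s$ coordinate vectors in cyclic order. The map then splits into $s$ scalar interpolation problems, each with at most $k$ distinct nodes, so it is onto. Some maximal minor is therefore a nonzero polynomial in the entries of $G$. This proves the first statement.

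For $|\mathcal I|=ks$ the map is bijective. A polynomial of degree at most $k$ that vanishes on $\mathcal I$ is thus determined by its coefficient of $z^k$, and this coefficient is arbitrary.

If a node occurs $m$ times in $\mathcal I$, then $Q_{\mathcal I}$ has $m$ independent left null vectors there. Its determinant therefore has a zero of order at least $m$. Since the determinant is monic of degree $ks$, the formula follows. □

For $|\mathcal I|=ks$, set

$$\Phi_{\mathcal I}(z)=Q_{\mathcal I}(z)Q_{\mathcal I}(0)^{-1}.$$

For any index set, put $\varphi_{\mathcal I}(z)=\prod_{i\in\mathcal I}(1-z/\lambda_i)$. Then $\det\Phi_{\mathcal I}=\varphi_{\mathcal I}$, which is not random. It remains to show that this determinant is shared almost equally among the $s$ singular values.

Let $L_i$, $i\in\mathcal I$, be the Lagrange polynomials, defined by $\deg L_i<k$ and $g_j^TL_i(\lambda_j)=\delta_{ij}$ for $j\in\mathcal I$. Let $q$ be the first column of $Q_{\mathcal I}$. The next lemma shows that the single function $\|q\|$ controls the growth of every $L_i$.

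**Lemma 3.2** *Fix $i\in\mathcal I$ and $x\in\mathbb C$. With probability at least $1-4\tau$,*

$$\|L_i(x)\|\,\|q(\lambda_i)\|\le\frac2\tau\|q(x)\|. \tag{3.1}$$

*Also, $\|L_i(\lambda_i)\|\le1/\tau$ with probability at least $1-2\tau$.*

*Proof* Using only the rows other than $g_i$, choose two vector polynomials that vanish on $\mathcal I\setminus\{i\}$:

- $h$ is nonzero and has degree less than $k$.
- $r$ has degree $k$, and its leading coefficient is the first coordinate vector.

By subtracting a multiple of $h$ from $r$, arrange that $h(x)^*r(x)=0$. Put $a=g_i^Th(\lambda_i)$ and $b=g_i^Tr(\lambda_i)$. Lemma 3.1 gives $a\ne0$ and

$$L_i=h/a,\qquad q=r-bL_i .$$

By (2.2), each of the inequalities $|a|\ge\tau\|h(\lambda_i)\|$ and $|b|\ge\tau\|r(\lambda_i)\|$ fails with probability at most $2\tau$. The first says that $\|L_i(\lambda_i)\|\le1/\tau$. Together they give

$$\|q(\lambda_i)\|\le\|r(\lambda_i)\|+|b|\,\|L_i(\lambda_i)\|\le2|b|/\tau .$$

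Orthogonality at $x$ gives $\|q(x)\|\ge|b|\,\|L_i(x)\|$, and (3.1) follows. □

We do not know the size of $q$, which may vary exponentially from one point to another. In the next proof it cancels.

**Theorem 3.1** *Let $|\mathcal I|=ks$, and let $x\ne y$ be fixed complex numbers that are not nodes of $\mathcal I$. With probability at least $1-8n\tau$,*

$$\operatorname{cond}\big(Q_{\mathcal I}(x)Q_{\mathcal I}(y)^{-1}\big)\le\prod_{w\in\{x,y\}}\Big(1+\frac{2|x-y|}{\tau}\sum_{i\in\mathcal I}\frac{\|g_i\|}{|\lambda_i-w|}\Big). \tag{3.2}$$

*Proof* The case $k=0$ is trivial. For $k\ge1$, inequality (3.1) holds at both $x$ and $y$ for all $i\in\mathcal I$ with the stated probability.

Since $Q_{\mathcal I}(y)$ is nonsingular, $q(y)\ne0$. Define the scalar polynomial

$$f(z)=q(y)^*q(z)/\|q(y)\|^2 .$$

It has degree at most $k$ and satisfies $f(y)=1$ and $|f(z)|\le\|q(z)\|/\|q(y)\|$. We claim that

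$$Q_{\mathcal I}(z)Q_{\mathcal I}(y)^{-1}=f(z)I-(z-y)\sum_{i\in\mathcal I}\frac{f(\lambda_i)}{\lambda_i-y}\,L_i(z)g_i^T. \tag{3.3}$$

Both sides have degree at most $k$, vanish on $\mathcal I$, and equal $I$ at $z=y$. By Lemma 3.1 they coincide.

Evaluating (3.3) at $x$ and using (3.1), we get

$$\|Q_{\mathcal I}(x)Q_{\mathcal I}(y)^{-1}\|\le\frac{\|q(x)\|}{\|q(y)\|}\Big(1+\frac{2|x-y|}\tau\sum_{i\in\mathcal I}\frac{\|g_i\|}{|\lambda_i-y|}\Big).$$

Interchanging $x$ and $y$ bounds the norm of the inverse. The product of the two bounds is (3.2). □

Interpolation also encloses the least squares problem (2.1) from both sides.

**Lemma 3.3**

1. *If $|\mathcal I|=ks$, then almost surely, for all $v$,*
$$\rho_k(v)\le\|G\|_F\max_{l\le\nu,\ l\notin\mathcal I}\|\Phi_{\mathcal I}(\lambda_l)\|\,\|v\|,$$
*where an empty maximum is zero.*
2. *Let $|\mathcal J|=(k+1)s$. For each $j\in\mathcal J$, let $\mathcal I_j\subseteq\mathcal J\setminus\{j\}$ have $ks$ elements. With probability at least $1-2n\tau$, for all $v$,*
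$$\rho_k(v)\ge\frac\tau{\sqrt n}\min_{j\in\mathcal J}\sigma_{\min}\big(\Phi_{\mathcal I_j}(\lambda_j)\big)\|v\|.$$

*Proof* For the first statement, take $p=\Phi_{\mathcal I}v$ in (2.1). The terms with $i\in\mathcal I$ vanish. For any other $i$, either $\lambda_i$ occurs in the maximum, or all $s$ listed copies of $\lambda_i$ belong to $\mathcal I$. In the latter case $\Phi_{\mathcal I}(\lambda_i)$ has $s$ independent left null vectors and is zero.

For the second statement, let $L_j$ be the Lagrange polynomials of $\mathcal J$. By Lemma 3.2, with the stated probability, $\|L_j(\lambda_j)\|\le1/\tau$ for all $j$. Each $L_j$ has degree at most $k$ and vanishes on $\mathcal I_j$, so $L_j(\lambda_j)=\Phi_{\mathcal I_j}(\lambda_j)L_j(0)$. Hence

$$\sigma_{\min}\big(\Phi_{\mathcal I_j}(\lambda_j)\big)\|L_j(0)\|\le1/\tau .$$

Every $p$ admitted in (2.1) satisfies $v=\sum_{j\in\mathcal J}L_j(0)\,g_j^Tp(\lambda_j)$. The Cauchy–Schwarz inequality finishes the proof. □

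## 4 Convergence analysis

Section 3 reduces the block problem to the scalar quantities $|\varphi_{\mathcal I}|^{1/s}$. We first estimate these, then derive the convergence rate and the number of iterations.

### 4.1 Scalar estimates

**Lemma 4.1** *Let $S=\{t_1,\dots,t_d\}$ consist of distinct nonzero complex numbers, and let $0\le m<d\le n$. For an index set $\mathcal J$ with $m+1$ elements and $j\in\mathcal J$, put $\chi_j(z)=\prod_{i\in\mathcal J\setminus\{j\}}(1-z/t_i)$.*

1. *Every such $\mathcal J$ satisfies $\min_j|\chi_j(t_j)|\le(m+1)e_m(S)$.*
2. *Some such $\mathcal J$ satisfies $|\chi_j(t_j)|=\max_S|\chi_j|\ge e_m(S)$ for all $j\in\mathcal J$.*
3. *If $m\ge1$, $\alpha\le|t_i|\le1$, and $|t_i-t_j|\ge\alpha>0$ for $i\ne j$, then $e_{m-1}(S)\le2n^{3/2}\alpha^{-2}e_m(S)$.*

*Proof* Let $\varphi$ attain $e_m(S)$. Lagrange interpolation at zero gives $1=\sum_j\varphi(t_j)/\chi_j(t_j)$, which proves the first statement.

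For the second, choose $\mathcal J$ to maximize the product of the mutual distances of its points. Replacing $t_j$ by another point of $S$ cannot increase this product. Thus $|\chi_j|$ is largest on $S$ at $t_j$.

For the third, identify polynomials with their vectors of values on $S$. Let $\Pi$ be the orthogonal projector onto those of degree less than $m$, and let $H=\operatorname{diag}(1/t_i)$. If $\deg f<m$, then $(f-f(0)\varphi)/z$ also has degree less than $m$. Therefore

$$(I-\Pi)Hf=f(0)(I-\Pi)H\varphi,\qquad |f(0)|\le\|f\|/e_{m-1}(S).$$

So $(I-\Pi)H\Pi$ has rank at most one, and its Frobenius norm is at most

$$\mu=\frac{\sqrt n\,e_m(S)}{\alpha\,e_{m-1}(S)}.$$

Since $H$ is normal, $\|H\Pi\|_F=\|\Pi H\|_F$. It follows that $\Pi H(I-\Pi)$ and $(I-\Pi)H\Pi$ have the same Frobenius norm, so $\|H\Pi-\Pi H\|_F\le2\mu$.

The entries of this commutator are $(1/t_i-1/t_j)\Pi_{ij}$, and $|1/t_i-1/t_j|\ge\alpha$ for $i\ne j$. Finally, $\Pi$ fixes the vector of ones and has trace $m$. Hence

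$$1\le d-m=\sum_{i\ne j}\Pi_{ij}\le2n\mu/\alpha,$$

which is the assertion. □

Now let the nodes be real and positive, scaled so that $\lambda_\nu=1$. For $0<\eta\le\lambda_1/n$ and a nonempty index set $\mathcal J$, define

$$\Psi_{\mathcal J}(x)=\prod_{i\in\mathcal J}\frac{|x-\lambda_i|+\eta}{\lambda_i},\qquad \psi(\mathcal J)=\min_{\lambda_1\le x\le1}\Psi_{\mathcal J}(x).$$

On this interval each numerator lies in $[\eta,1]$. The function $\log\Psi_{\mathcal J}$ is concave between consecutive nodes of $\mathcal J$ and increases away from their convex hull. The minimum is therefore attained at a node of $\mathcal J$.

Let $\psi_m$ be the maximum of $\psi(\mathcal J)$ over sets of size $m$. Let $\psi^D_m$ be the same maximum restricted to subsets of $\{s,2s,\dots,Ns\}$. The next lemma is where the thinned spectrum enters.

**Lemma 4.2**

1. *For $1\le m\le N$, we have $\eta^3\psi^D_m\le\psi_{ms}^{1/s}\le\eta^{-3}\psi^D_m$.*
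2. *For $1\le m\le\nu$, some $\mathcal I$ of size $m$ satisfies $\Psi_{\mathcal I}(\lambda_l)\le\psi_m/\eta$ for all $l\le\nu$ outside $\mathcal I$.*

*Proof* Given $\mathcal J=\{j_1<\dots<j_{ms}\}$, put $j_0=0$ and

$$j'_t=s\lfloor j_{ts}/s\rfloor,\qquad \mathcal J'=\{j'_1,\dots,j'_m\}.$$

Since $j_{ts}-s\ge j_{(t-1)s}$, the window $(j_{(t-1)s},j_{ts}]$ contains $j'_t$. It also contains exactly $s$ elements of $\mathcal J$. The windows are disjoint, so $\mathcal J'$ consists of $m$ distinct positive multiples of $s$. Every $m$-element subset of $\{s,\dots,Ns\}$ arises in this way, by taking $\mathcal J$ to be the union of the ranges $(j'_t-s,j'_t]$.

For $x\in[\lambda_1,1]$, the function $\lambda\mapsto\log(|x-\lambda|+\eta)-\log\lambda$ has total variation at most $3\log(1/\eta)$ on $[\lambda_1,1]$. Summing its oscillations over the windows gives

$$\Big|\frac1s\log\Psi_{\mathcal J}(x)-\log\Psi_{\mathcal J'}(x)\Big|\le3\log\frac1\eta .$$

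Minimizing over $x$ and maximizing over $\mathcal J$ proves the first statement.

For the second, choose $\mathcal I$ to maximize the product of $|\lambda_i-\lambda_j|+\eta$ over its pairs. Take $j\in\mathcal I$ with $\Psi_{\mathcal I}(\lambda_j)=\psi(\mathcal I)$. Exchanging $j$ for $l\notin\mathcal I$ shows that

$$\prod_{i\in\mathcal I\setminus\{j\}}(|\lambda_l-\lambda_i|+\eta)\le\prod_{i\in\mathcal I\setminus\{j\}}(|\lambda_j-\lambda_i|+\eta).$$

The omitted factor is at most $1$ on the left and equals $\eta$ on the right. Thus $\Psi_{\mathcal I}(\lambda_l)\le\psi(\mathcal I)/\eta$. □

### 4.2 Convergence rate

The proofs below share the following conventions. The letter $c$ denotes an absolute constant, and $0<\delta<1$. The nodes are scaled to have maximum modulus one, which changes neither $\rho_k$ nor $e_k$. Each proof chooses a positive $\eta\le\min_i|\lambda_i|/n$. We write $a\lesssim b$ for

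$$a\le\Big(\frac{n\beta}{\eta\delta}\Big)^cb,$$

and $a\approx b$ if also $b\lesssim a$. Only a fixed number of such inequalities are ever chained.

Take $\tau=\delta/(60n^4)$. Each proof applies Theorem 3.1, with $y=0$, to at most $3n^3$ nonrandom pairs $(\mathcal I,x)$. It applies Lemma 3.3(2) to at most $n+1$ sets. The total failure probability is at most

$$24n^4\tau+2n(n+1)\tau\le\delta/2 .$$

By Markov's inequality, $\|G\|_F^2\le2\beta^2/\delta$ outside a further event of probability at most $\delta/2$. We work on the remaining event, which has probability at least $1-\delta$.

Every pair used has $|x|\le2$, with $x$ at distance at least $\eta/n$ from the nodes of $\mathcal I$. Then (3.2) gives $\operatorname{cond}\Phi_{\mathcal I}(x)\lesssim1$. Since the product of the singular values is $|\varphi_{\mathcal I}(x)|$,

$$\sigma_{\min}(\Phi_{\mathcal I}(x))\approx\|\Phi_{\mathcal I}(x)\|\approx|\varphi_{\mathcal I}(x)|^{1/s}. \tag{4.1}$$

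Moreover, $\rho_0(v)=\|Gv\|$. Lemma 3.3(2) with $k=0$ therefore gives

$$\rho_0(v)\approx\|v\|. \tag{4.2}$$

We can now prove the main result.

**Theorem 4.1** *Let $A$ and $M$ be SPD, and run BFBCG in exact arithmetic from a Gaussian start. Put $\Theta=(n\beta/(\gamma\delta))^c$. With probability at least $1-\delta$,*

$$\Theta^{-1}e_k(D)\le\frac{\|E_kv\|_A}{\|E_0v\|_A}\le\Theta\,e_k(D)$$

*for all $v\ne0$ and all $0\le k<N$. Almost surely, $E_k=0$ for $k\ge\lceil\nu/s\rceil$.*

*Proof* **Termination.** Let $ks\ge\nu$. By Lemma 3.1(1), some $p=v+z\tilde p(z)$ with $\deg\tilde p<k$ vanishes on $\{1,\dots,\nu\}$. At a node listed $s$ times, $p$ itself is zero. The surplus terms in (2.1) therefore vanish too, and $\rho_k(v)=0$.

**Upper bound.** For now let $\eta\le\lambda_1/n$ be arbitrary, and let $1\le k\le N$. Take $\mathcal I$ from Lemma 4.2(2) with $m=ks$.

A node $\lambda_l$ with $l\notin\mathcal I$ may be close to the nodes of $\mathcal I$, so we leave the real axis. Put

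$$x_t=\lambda_l+\eta\exp\Big(\frac{\mathrm i\pi(2t+1)}{2k}\Big),\qquad 0\le t<2k .$$

These points satisfy $|\operatorname{Im}x_t|\ge\eta\sin(\pi/(2k))\ge\eta/n$ and $|\varphi_{\mathcal I}(x_t)|\le\Psi_{\mathcal I}(\lambda_l)$. Because $\deg\Phi_{\mathcal I}<2k$, the matrix $\Phi_{\mathcal I}(\lambda_l)$ is the average of the matrices $\Phi_{\mathcal I}(x_t)$.

By (4.1) and Lemma 4.2,

$$\|\Phi_{\mathcal I}(\lambda_l)\|\lesssim\Psi_{\mathcal I}(\lambda_l)^{1/s}\lesssim\psi_{ks}^{1/s}\lesssim\psi^D_k .$$

Lemma 3.3(1) and (4.2) now give

$$\rho_k(v)\lesssim\psi^D_k\,\rho_0(v),\qquad1\le k\le N. \tag{4.3}$$

From here on set $\eta=\gamma/n$. The points of $D$ lie in $[\gamma,1]$ and are at least $\gamma$ apart. For $j\in\mathcal J\subseteq\{s,\dots,Ns\}$, the bound $(1+1/n)^n\le3$ yields

$$\eta\,|\varphi_{\mathcal J\setminus\{j\}}(\lambda_j)|\le\Psi_{\mathcal J}(\lambda_j)\le\frac3n|\varphi_{\mathcal J\setminus\{j\}}(\lambda_j)| .$$

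Since $\psi(\mathcal J)$ is attained at a node of $\mathcal J$, parts 1 and 2 of Lemma 4.1 imply

$$\eta\,e_k(D)\le\psi^D_{k+1}\le3e_k(D),\qquad0\le k<N. \tag{4.4}$$

For $1\le k<N$, Lemma 4.1(3) gives $\psi_k^D\le3e_{k-1}(D)\lesssim e_k(D)$. With (4.3), this is the upper bound. The case $k=0$ is trivial.

**Lower bound.** Let $k<N$, and let $\mathcal J$ attain $\psi_{(k+1)s}$. For $j\in\mathcal J$, form $\mathcal I_j$ by deleting from $\mathcal J$ the index $j$ and the $s-1$ other indices whose nodes are nearest to $\lambda_j$.

Every remaining node is at distance at least $\gamma/2$ from $\lambda_j$. Otherwise $s+1$ listed nodes would lie in an interval shorter than $\gamma$. Each of the $s$ deleted factors of $\Psi_{\mathcal J}(\lambda_j)$ is at most $1/\gamma$. Hence

$$|\varphi_{\mathcal I_j}(\lambda_j)|\ge(1+2/n)^{-n}\gamma^s\,\Psi_{\mathcal J}(\lambda_j)\ge\tfrac18\gamma^s\psi_{(k+1)s}.$$

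Take $s$th roots and apply (4.1), Lemma 4.2(1) and (4.4):

$$\sigma_{\min}\big(\Phi_{\mathcal I_j}(\lambda_j)\big)\gtrsim\psi_{(k+1)s}^{1/s}\gtrsim\psi^D_{k+1}\gtrsim e_k(D).$$

Lemma 3.3(2) and (4.2) give $\rho_k(v)\gtrsim e_k(D)\rho_0(v)$. Proposition 2.1 converts both bounds into the statement. □

No eigenvalue gap was used to prove (4.3). If we separate the points of $D$ slightly and give up one step, $\gamma$ disappears from the upper bound.

**Theorem 4.2** *In the setting of Theorem 4.1, put*

$$D'=\{\lambda_{js}+j\lambda_1/n^2:\ 1\le j\le N\}.$$

*With probability at least $1-\delta$, for all $k\ge1$ and all $v$,*

$$\|E_kv\|_A\le(n\beta\kappa/\delta)^c\,e_{k-1}(D')\,\|E_0v\|_A .$$

*Proof* For $k>N$ the error is zero, so let $k\le N$. Take $\eta=\lambda_1/n^2$ and $t_j=\lambda_{js}+j\eta$. For $i\ne j$,

$$|\lambda_{is}-\lambda_{js}|+\eta\le|t_i-t_j|,\qquad t_i\le(1+1/n)\lambda_{is}.$$

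Thus, for $js\in\mathcal J\subseteq\{s,\dots,Ns\}$,

$$\Psi_{\mathcal J}(\lambda_{js})\le\frac3{n^2}\prod_{is\in\mathcal J,\ i\ne j}|1-t_j/t_i| .$$

Lemma 4.1(1) gives $\psi_k^D\le3e_{k-1}(D')$. Now apply (4.3). □

One consequence is that outlying eigenvalues are removed $s$ at a time, however tightly they are clustered.

**Corollary 4.1** *Let $a,b\ge0$ be integers with $a+b<N$, and put $\kappa'=\lambda_{(N-b)s}/\lambda_{(a+1)s}+1/n$. On the event of Theorem 4.2, for $k>a+b$,*

$$\|E_kv\|_A\le2\,(n\beta\kappa/\delta)^c\,(2\kappa)^a\Big(\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}\Big)^{k-1-a-b}\|E_0v\|_A .$$

*Proof* Place roots at the $a$ smallest and the $b$ largest points of $D'$. On the remaining points, the corresponding linear factors have modulus at most $2\kappa$ and $1$, respectively. These points lie in an interval whose endpoints have ratio at most $\kappa'$. Use the Chebyshev polynomial of that interval for the remaining degree. □

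For a simple spectrum, the block method can be compared with CG on the original matrix. This form does not use the ordering of the real line, so it also applies to block GMRES. For distinct nonzero eigenvalues, let $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ and

$$\gamma_1=\frac{\min\{\min_i|\lambda_i|,\ \min_{i\ne j}|\lambda_i-\lambda_j|\}}{\max_i|\lambda_i|}.$$

**Theorem 4.3** *In exact arithmetic, each of the following holds with probability at least $1-\delta$, for all $v\ne0$ and all $k\ge0$ with $(k+1)s\le n$.*

1. *Suppose that $MA$ has simple spectrum $\Lambda$ and BFBCG has a Gaussian start. Then $\|E_kv\|_A/\|E_0v\|_A$ is within a factor $(n\beta/(\gamma_1\delta))^c$ of $e_{ks}(\Lambda)^{1/s}$.*
2. *Suppose that $A$ is any nonsingular matrix with simple spectrum $\Lambda$ and eigenvector matrix $U$, and that $R_0$ is standard complex Gaussian. For unpreconditioned, unrestarted block GMRES, $\|R_kv\|/\|R_0v\|$ is within a factor $(n\operatorname{cond}(U)/(\gamma_1\delta))^c$ of $e_{ks}(\Lambda)^{1/s}$.*

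*Proof* In the second case put $G=\|U\|U^{-1}R_0$. Its columns have covariance at least $I$, and $\beta^2:=\mathbb E\|G\|_F^2\le ns\operatorname{cond}(U)^2$. The vector $R_kv$ is the shortest of the form $\sum_{j=0}^kA^jR_0c_j$ with $c_0=v$. Hence $\|R_kv\|/\|R_0v\|$ is within a factor $\operatorname{cond}(U)$ of $\rho_k(v)/\rho_0(v)$.

In both cases it is thus enough to prove $\rho_k(v)\approx e_{ks}(\Lambda)^{1/s}\rho_0(v)$ with $\eta=\gamma_1/n$.

By parts 1 and 2 of Lemma 4.1 with $m=ks$, some $\mathcal I$ of size $ks$ has $\max_\Lambda|\varphi_{\mathcal I}|\le n\,e_{ks}(\Lambda)$. Apply (4.1) at the nodes outside $\mathcal I$. Lemma 3.3(1) and (4.2) then give the upper bound.

For the lower bound, take $\mathcal J$ from Lemma 4.1(2) with $m=ks+s-1$. For $j\in\mathcal J$, let $\mathcal I_j$ be any $ks$-element subset of $\mathcal J\setminus\{j\}$. Each omitted factor $|1-\lambda_j/\lambda_i|$ is at most $2/\gamma_1$. Using Lemma 4.1(3) $s-1$ times, we obtain

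$$|\varphi_{\mathcal I_j}(\lambda_j)|\ge\Big(\frac{\gamma_1}2\Big)^{s-1}e_{ks+s-1}(\Lambda)\ge\Big(\frac{\gamma_1^3}{4n^{3/2}}\Big)^{s-1}e_{ks}(\Lambda).$$

Take $s$th roots, and apply (4.1), Lemma 3.3(2) and (4.2). □

### 4.3 Number of iterations

Let $K(\varepsilon)$ be the first $k$ with $F(X_k)\le\varepsilon^2F(X_0)$. Let $K_D(\varepsilon)$ be the first $k$ with $e_k(D)\le\varepsilon$. This is the worst-case CG iteration count on the thinned spectrum.

**Corollary 4.2** *On the event of Theorem 4.1, for all $\varepsilon>0$,*

$$K_D(\Theta\varepsilon)\le K(\varepsilon)\le K_D(\varepsilon/\Theta)+1 .$$

*If $\varepsilon\le\Theta^{-2}$, then $\tfrac12K_D(\varepsilon)\le K(\varepsilon)\le2K_D(\varepsilon)+1$.*

*Proof* Apply Theorem 4.1 to the coordinate vectors and sum the squares. This gives the first statement, since $e_N(D)=0$ and $E_{N+1}=0$.

Squaring a polynomial shows that $K_D(\varepsilon^2)\le2K_D(\varepsilon)$. If $\varepsilon\le\Theta^{-2}$, then $\Theta\varepsilon\le\sqrt\varepsilon$ and $\varepsilon/\Theta\ge\varepsilon^2$. The second statement follows. □

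## 5 Near-breakdown and examples

### 5.1 Conditioning of the residual and search blocks

Each iteration transforms the residual block by a new matrix, so one might expect its singular values to separate exponentially. Theorem 4.1 bounds their ratio uniformly over the iterations.

**Corollary 5.1** *Let $M=I$ in Theorem 4.1. With probability at least $1-\delta$, the blocks $R_k$ and $W_k$ have rank $s$ for all $k<N$, and*

$$\max\{\operatorname{cond}(R_k),\operatorname{cond}(W_k)\}\le\Big(\frac{n\beta}{\gamma\delta}\Big)^c. \tag{5.1}$$

*Proof* Theorem 4.1 and (4.2) give $\operatorname{cond}(A^{1/2}E_k)\lesssim1$. Since $R_k=-AE_k$ and $\kappa\le1/\gamma$, the bound for $R_k$ follows.

For $k\ge1$, the vector $W_kv-R_kv$ lies in the range of $P_{k-1}$, which is orthogonal to $R_kv$. Also, $W_kv$ is an $A$-orthogonal projection of $R_kv$. Therefore

$$\|R_kv\|\le\|W_kv\|\le\sqrt\kappa\,\|R_kv\|.$$

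For $k=0$ we have $W_0=R_0$. □

During these steps the original BCG method does not break down. A relative singular value tolerance below the reciprocal of the bound (5.1) removes no direction in BFBCG. A Gaussian initial guess gives this guarantee even when $B$ has rank one.

### 5.2 A cluster that forces near-breakdown

The dependence on $\gamma$ cannot be dropped. Let $s\ge2$, $n\ge2s$ and $M=I$. Let $A$ be diagonal, with $\lambda_1=1/2$ and the other eigenvalues equally spaced from $1-\omega$ to $1$. For small $\omega>0$ we have $\gamma=s\omega/(n-2)$. Take $E_0=A^{-1/2}Z$, so that $G=Z$ does not depend on $\omega$.

Choose $v\ne0$ with $g_1^Tv=0$. The polynomial $(1-z)v$ gives $\rho_1(v)\le\omega\rho_0(v)$.

In contrast, $\rho_1(g_1)$ almost surely has a positive limit as $\omega\to0$. It is continuous at $\omega=0$ because $AG$ has full column rank. A zero value at $\omega=0$ would force $p(1)=0$, hence $p=(1-z)g_1$, and then $g_1^Tp(1/2)\ne0$, a contradiction.

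So, for fixed $n$ and almost every $Z$, the condition number of $R_1$ is at least a positive multiple of $1/\gamma$ as $\omega\to0$. Some power of $1/\gamma$ is therefore needed in Theorem 4.1 and in (5.1).

### 5.3 Equally spaced eigenvalues

Let $A=\operatorname{diag}(1,\dots,n)$, $M=I$, $X_0=0$ and $B=Z$. Then $\gamma=1/n$ and $D=s\{1,\dots,N\}$. Up to a power of $n/\delta$, BFBCG converges like worst-case CG on $\operatorname{diag}(1,\dots,N)$.

The scalar Lagrange polynomials on $\{1,\dots,N\}$ have moduli $\binom Nj$ at zero, so

$$e_{N-1}(D)=\frac1{2^N-1}.$$

The relative error at step $N-1$ is thus $2^{-n/s}$, up to a polynomial factor. The Chebyshev rate for $\lambda_n/\lambda_s$ gives only $\exp(-(2+o(1))\sqrt{n/s})$ as $n/s\to\infty$.

## 6 Relation to other work

### 6.1 Convergence bounds

For one right-hand side, Greenbaum [6] proved that $e_k(\Lambda)$ is the exact worst-case error. Beckermann and Kuijlaars [1] described its asymptotics by constrained logarithmic potentials. Our function $\psi$ is a discrete quantity of that kind, and the extremal sets in Sect. 4.1 are classical Fekete sets or regularized versions of them. Theorem 4.3 carries such scalar asymptotics over to the block method whenever its polynomial factor is negligible on the scale considered.

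The rate governed by $\lambda_n/\lambda_s$ is due to O'Leary [10], and Ji and Li [7] discuss it under rank loss. Corollary 4.1 with $a=b=0$ essentially recovers it for a Gaussian start. Schaerer, Szyld and Torres [13] give a posteriori superlinear bounds. Chen, Huber, Lin and Zaid [4] obtain upper bounds by comparing randomized BCG with preconditioned CG. Theorem 4.1 differs from these in being a priori and two-sided for every block size.

Matrix polynomials are a standard description of block methods [15]. For block GMRES, eigenvalues alone do not determine convergence [8]. Theorem 4.3 accordingly involves the eigenvector condition number and a random residual.

### 6.2 Random block Krylov matrices

The closest work to Sect. 3 concerns the smallest singular value of a random block Krylov matrix. Bounds were proved by Peng and Vempala [11], by Nie [9], and by Chen, Epperly, Meyer, Musco and Rao [3]. Shao [14] studies small-block Lanczos through interpolation by matrix polynomials, and [17] gives sharp cluster-robustness bounds in terms of a block relative gap.

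These results are stated through a smallest gap, typically raised to a power that grows with the number of steps. A loss of that size can change the convergence rate. Theorem 3.1 instead keeps the full product $\varphi_{\mathcal I}(x)$ and loses only a factor of fixed degree.

The use of coordinate vectors in Lemma 3.1 is a familiar device in this literature. Conditioning on all rows but one is standard in smoothed analysis [12]. The new step is to combine (3.1) with the identity (3.3), so that the unknown size of $q$ cancels.

### 6.3 Handling near-breakdown

Broyden [2] characterized exact breakdown. Dubrulle [5] avoids inverting nearly singular blocks by changes of basis, while Ji and Li [7] shrink the search space. Tichý, Meurant and Šimonová [16] compare these remedies in floating-point arithmetic. Section 5 concerns the cause of the problem: it bounds how much near-dependence the exact iteration itself can create from a Gaussian start.

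## 7 Conclusions

In exact arithmetic and from a Gaussian start, BFBCG converges like worst-case CG on every $s$th eigenvalue, with multiplicities capped at $s$. This holds up to a fixed power of $n\beta/(\gamma\delta)$, for all combinations of the systems and all steps $k<\lfloor\nu/s\rfloor$. The law accounts for the reduced condition number, the superlinear phase and early termination, and it limits near-breakdown.

The exponent $c$ has not been optimized, so the bounds identify rates and are not meant as numerical predictions at modest tolerances. Finding the best exponent, and determining how much of the law survives rounding errors, remain open.
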